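\documentclass[technote,10pt,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Spectral gap forces exponential growth of H-infinity norm of
heterogeneous platoons with two integrators and positive position gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear platoons of a leader and $N$ followers. The vehicles may
differ, the front and rear controllers need not be proportional, and each
vehicle may use a fixed number of predecessors and any number of followers.
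We assume that every link has a positive position gain, that the gains and
the low-frequency dynamics obey bounds independent of $N$, and that the gain
to the immediate predecessor stays away from zero. With at least two
integrators in each open loop, we prove that the $\Hinf$ norm from the leader
to the last vehicle is at least $\exp(cN\sqrt{\lambda})$, where $\lambda$ is
the Fiedler eigenvalue of the position coupling and $c>0$ does not depend on
$N$. It is also at least $\exp(cN\alpha)$ if the stability margin is at least
$\alpha$, for $\alpha$ below a fixed constant. A PD design attains both
exponents up to a constant factor. The growth stays exponential even when
$\lambda\to0$, provided that the mean of $|\lambda_k|^{-1/2}$ over the nonzero
Laplacian eigenvalues is bounded, and the power $1/2$ cannot be lowered.
Finally, for identical loops, the known single-vehicle test for exponential
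growth extends to any number of rear neighbors but fails with two
predecessors.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{platoon} controlled by relative measurements has two tasks.
It should settle quickly, and it should not amplify the motion of its leader.
This paper determines how much of the second must be given up for the first
when the platoon is long.

The conflict comes from the two integrators that a vehicle needs to follow a
moving leader at a constant distance. With identical predecessor-following
loops, an integral constraint makes each vehicle amplify some frequency
\cite{Seiler2004}. Middleton and Braslavsky \cite{Middleton2010} carry such
constraints over to heterogeneous platoons with a limited communication range
and a small time headway. Their lower bound on the peak gain presupposes a
specification on the settling response of the closed loop. For disturbances
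spread along the platoon, polynomial lower bounds hold even for nonlinear
homogeneous sampled controllers \cite{Farnam2018}. Heterogeneous controllers
can avoid the amplification of the leader's motion if no uniform bounds are
imposed on them \cite{Pates2024}.

Weighting the front error more than the rear error speeds up a bidirectional
platoon \cite{Barooah2009} and can give a stability margin independent of its
size \cite{Hao2012}. For double integrators with PD control, the price is an
exponentially growing $\Hinf$ norm, called \emph{harmonic instability}
\cite{Tangerman2012}. Herman, Martinec, Hur\'ak and \v{S}ebek
\cite{Herman2015} traced this to the Fiedler eigenvalue of the Laplacian. By
their main theorem, the platoon is harmonically unstable if this eigenvalue
stays above some $\lambda_{\min}>0$ and a single vehicle with feedback gain
$\lambda_{\min}$ has a closed-loop norm above one. The second condition always
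holds with two integrators. In \cite{Herman2017} they extended the theorem to
any pair of input and output vehicles. Both proofs factor the transfer
function. They need a tridiagonal Laplacian and one open loop shared, up to a
gain, by all links.

Less is known without that structure, although different asymmetries in
position and velocity are known to be useful \cite{Hao2010}. For identical
vehicles on a path with stable wave transfer functions, asymmetric position
coupling amplifies a travelling wave, so that the norms are unbounded
\cite{Martinec2016}. For heterogeneous double integrators, the analysis of
asymmetric position coupling in \cite{HermanKnorn2017} gives an exponential
upper bound, and Remark~9 there refers to the proportional case for lower
bounds. On the other hand, serial consensus \cite{Hansson2023} uses two
predecessors and avoids the growth altogether.

This leaves three questions. Does a spectral gap force exponential growth when
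the transfer function does not factor? What is the least possible rate of
growth for a given gap? Is a uniform gap needed at all?

We answer them for heterogeneous platoons with positive position gains, a
limited look-ahead range and uniform bounds on the links (Assumptions A1--A3
below). With two or more integrators, the logarithm of the norm is at least a
constant times $N\sqrt\lambda$. It is also at least a constant times $N\alpha$
for a stability margin $\alpha$ below a fixed constant. Both bounds hold for
every $N$, and their order is optimal. The gap may be replaced by a bound on
the mean of $|\lambda_k|^{-1/2}$. To our knowledge, the optimal rates and the
averaged condition are new even for nearest-neighbor platoons of identical
vehicles. For loops with one integrator we prove less: a bound for small time
headway, and the test of \cite{Herman2015} with arbitrary rear links. As in
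\cite{Seiler2004,Middleton2010}, we play low-frequency tracking against the
attenuation that accumulates along the string. Here both are estimated on the
positive real axis, where the platoon obeys a minimum principle.

Section~II introduces the model and relates the Fiedler eigenvalue to the
closed-loop poles. Section~III proves the lower bounds. Section~IV treats
special cases and shows in what sense the results are sharp.

\section{Preliminaries and model}
The leader has index $0$ and moves independently. The followers have indices
$1,\dots,N$, and $y_i$ is the position of vehicle $i$ with the desired offset
removed. Let $T_N(s)=y_N(s)/y_0(s)$ and
\[
 \gamma_N=\sup_{\re s>0}|T_N(s)| .
\]
For a stable platoon this is the $\Hinf$ norm. We allow $\gamma_N=\infty$, so
the lower bounds need no stability assumption. The transfer function used in
\cite{Herman2015} differs from ours by the gain of the first follower.

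\begin{definition}[Harmonic stability \cite{Tangerman2012}]
A sequence of platoons is \emph{harmonically stable} if its members are
asymptotically stable and $\limsup_{N\to\infty}\gamma_N^{1/N}\le1$. If not, it
is \emph{harmonically unstable}.
\end{definition}

\subsubsection*{Notation}
Inequalities between vectors or matrices are entrywise. The vector of ones is
$\one$, the $j$th unit vector is $e_j$, and $\jmath=\sqrt{-1}$. A \emph{link}
is a pair $(i,j)$ such that vehicle $i$ uses $y_j-y_i$. Sums over the links of
vehicle $i$ include the link to the leader, if there is one.

\subsection{System model}
Follower $i$ obeys
\begin{equation}\label{eq:model}
 z_i(s)\,y_i=\sum_{j\ne i}w_{ij}H_{ij}(s)\,(y_j-y_i),
\end{equation}
where $z_i(s)=s^{\eta_i}+\kappa_i s$ and $\eta_i$ is an integer. Thus
$w_{ij}H_{ij}/z_i$ is the open loop of the link $(i,j)$, controller and
vehicle together. Each $H_{ij}$ is a real rational function, possibly
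multiplied by a delay, with $H_{ij}(0)=1$. We call $w_{ij}$ the
\emph{position gain}. If $\kappa_i=0$, the loops of vehicle $i$ have $\eta_i$
integrators. A coefficient $\kappa_i>0$ models friction or absolute velocity
feedback and leaves one integrator.

We fix constants $\mu>0$, $d\ge1$, $\beta\ge1$, $\kappa\in[0,1]$ and integers
$r\ge1$, $\eta\ge2$, all independent of $N$, and put $x_0=1/(2\beta)$. We
assume the following for all $i$ and $j$.
\begin{enumerate}
\item[A1)] $w_{ij}\ge0$, $\sum_j w_{ij}\le d$ and $w_{i,i-1}\ge\mu$.
\item[A2)] $w_{ij}=0$ for $j<i-r$.
\item[A3)] $2\le\eta_i\le\eta$, $0\le\kappa_i\le\kappa$, and
$|H_{ij}(s)-1|\le\beta|s|$ for all complex $s$ with $|s|\le x_0$.
\end{enumerate}
The bound on $H_{ij}$ holds for some $\beta$ whenever these functions come
from a fixed finite list. Nothing is assumed at high frequencies or about the
range of the rear links. Note that $w_{ij}=0$ removes the link entirely, so
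links with velocity feedback and no position feedback are not covered.

The \emph{reduced Laplacian} of weights $a_{ij}$ ($1\le i\le N$,
$0\le j\le N$, $j\ne i$) is the $N\times N$ matrix with off-diagonal entries
$-a_{ij}$ and diagonal entries $\sum_j a_{ij}$. Let $L(s)$ be the reduced
Laplacian of the weights $w_{ij}H_{ij}(s)$, and let $L=L(0)$. The eigenvalues
$\lambda_1,\dots,\lambda_N$ of $L$ are the nonzero eigenvalues of the full
Laplacian. They may be complex.

\begin{lemma}\label{lem:lap}
Let $A$ be the reduced Laplacian of weights $a_{ij}\ge0$ with $a_{i,i-1}>0$,
and let $D\ge0$ be diagonal.
\begin{enumerate}
\item[a)] Every principal submatrix of $A+D$ has a positive determinant and a
nonnegative inverse.
\item[b)] $A$ has a real eigenvalue $\lambda>0$ such that all its eigenvalues
have real part at least $\lambda$, and $(A-tI)^{-1}\ge0$ for $t<\lambda$.
\item[c)] As a polynomial in the $a_{ij}$ and the entries of $D$,
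$\det(A+D)$ is homogeneous of degree $N$ and has nonnegative coefficients.
\item[d)] If $A$ is tridiagonal, $a_{i0}=0$ for $i\ge2$, $a_{i,i-1}\ge\mu$ and
$a_{i,i+1}\le\epsilon\,a_{i,i-1}$ with $0<\epsilon\le1$, then
$\lambda\ge\mu(1-\sqrt\epsilon)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $t>0$ the positive vector $v_i=1-t^i$ satisfies $Av>0$. Hence $A$
and $A+D$ are nonsingular M-matrices, and a), b) are standard
\cite[Ch.~6]{Berman1994}. By the directed matrix-tree theorem
\cite{Chaiken1982}, $\det A$ is the sum, over the spanning trees directed to
the leader, of the products of their $N$ weights. Adding $D$ amounts to adding
$D_{ii}$ to $a_{i0}$, which gives c). For d), scale $A$ by
$\diag(\epsilon^{-i/2})$, following the method of \cite[Thm.~1]{Herman2015}.
With $\epsilon_i=a_{i,i+1}/a_{i,i-1}$ and $\epsilon_N=0$, the real parts in
the $i$th Ger\v{s}gorin disk are at least
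$a_{i,i-1}(1-\sqrt\epsilon)(1-\epsilon_i/\sqrt\epsilon)
\ge\mu(1-\sqrt\epsilon)^2$.
\end{proof}

From now on $\lambda$ is the eigenvalue of $L$ given by b), the \emph{Fiedler
eigenvalue}. Since $N\lambda\le\tr L$, we have $\lambda\le d$.

\subsection{Vehicle interconnection and closed-loop poles}
Let $Z(s)=\diag(z_i(s))$ and $b(s)=L(s)\one$. Then (\ref{eq:model}) reads
$(Z+L(s))y=b(s)y_0$, so
\[
 T_N(s)=1-e_N^T\big(Z(s)+L(s)\big)^{-1}Z(s)\one .
\]
In particular $T_N(0)=1$ and $\gamma_N\ge1$. The \emph{mean time headway} is
\[
 h=-\frac{T_N'(0)}{N}=\frac1N\sum_{j=1}^N(L^{-1})_{Nj}\,\kappa_j\ \ge0 .
\]
In a stable platoon, $Nh$ is the steady lag of the last vehicle per unit of
the leader's speed. If $\kappa=0$, then $h=0$.

The zeros of $\chi(s)=\det(Z(s)+L(s))$ are closed-loop poles, because each
gives an unforced solution of (\ref{eq:model}). Also $\chi(0)>0$.

\begin{definition}[Pole-free radius]
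The \emph{pole-free radius} $\varrho$ is the largest number in $(0,x_0]$ such
that $\chi(s)\ne0$ for $|s|<\varrho$.
\end{definition}

If the stability margin is at least $\alpha$, that is, all closed-loop poles
have real part at most $-\alpha$, then
\begin{equation}\label{eq:margin}
 \varrho\ge\min\{\alpha,x_0\}.
\end{equation}
The matrices $L(s)$ need not commute, so the poles are not functions of the
$\lambda_k$. The Fiedler eigenvalue still keeps them away from the origin, as
we prove in Appendix~A.

\begin{theorem}\label{thm:disk}
Under A1--A3, with $\lambda/0=\infty$,
\[
 \varrho\ge\min\Big\{\frac{\sqrt\lambda}{4\beta\sqrt d},\
 \frac{\lambda}{8\kappa}\Big\}.
\]
\end{theorem}

\section{Harmonic instability}
For real $x\in[0,x_0]$ we have $1/2\le H_{ij}(x)\le3/2$, so
Lemma~\ref{lem:lap} applies to $L(x)$. Define
\[
 \psi(x)=-\ln T_N(x),\qquad \Psi(x)=\ln\frac{\chi(x)}{\det L(x)} .
\]
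The next theorem takes the place of the product form of \cite{Herman2015}. Its
proof is in Appendix~B.

\begin{theorem}\label{thm:prod}
Assume A1--A3 and let $p=(\mu/(5d))^{2(r-1)}$. For $0\le x\le x_0$, all
responses $y_i(x)/y_0(x)$ are positive, and
\begin{gather}
 p\,\Psi(x)\le\psi(x)\le\Psi(x),\label{eq:prod}\\
 \psi(x)\ge\frac{Nx^\eta}{4dr}.\label{eq:atten}
\end{gather}
\end{theorem}

For $r=1$ we have $p=1$ and (\ref{eq:prod}) is an identity. With identical
loops, this identity is the product form of \cite[Thm.~2]{Herman2015} for a
tridiagonal $L$, and the passage-time formula for skip-free Markov chains
\cite{Brown1987,Fill2009} in general. For $r>1$ the identity can fail, but its
two sides remain comparable on the real axis.

To return from the real axis to the norm, we use a form of the classical
two-constants theorem \cite{Ransford1995}.

\begin{lemma}\label{lem:two}
Let $\Gamma=\ln\gamma_N$. For $0<x\le\sigma\le x_0/2$,
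\begin{equation}\label{eq:two}
 \Gamma+\psi(x)\ge\frac{x}{5\sigma}\min_{\sigma\le t\le2\sigma}\psi(t).
\end{equation}
In particular, with $c_1=(x_0/2)^{\eta-1}/(20dr)$,
\begin{equation}\label{eq:linear}
 \Gamma+\psi(x)\ge c_1Nx\qquad\text{for }0<x\le x_0/2 .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\Gamma<\infty$, so $T_N$ is analytic for $\re s>0$. Let $m\ge0$
be the minimum in (\ref{eq:two}), and put
\[
 v(s)=\frac{2}{\pi^2}\int_\sigma^{2\sigma}
 \ln\Big|\frac{s+t}{s-t}\Big|\,\frac{dt}{t}.
\]
This function is continuous in the closed right half-plane and harmonic off
$[\sigma,2\sigma]$. It vanishes on the imaginary axis and at infinity. On the
segment, $v\le1$, because $\int_0^\infty\ln|(1+t)/(1-t)|\,dt/t=\pi^2/2$.

Hence $\ln|T_N|-\Gamma+mv$ is subharmonic in the open half-plane with the
segment removed. Its upper limit is at most zero at each boundary point,
including infinity; on the segment we use $\Gamma\ge0$. By the maximum
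principle, $\Gamma+\psi(x)\ge mv(x)$. As $\ln((t+x)/(t-x))\ge2x/t$, we have
$v(x)\ge2x/(\pi^2\sigma)\ge x/(5\sigma)$. This proves (\ref{eq:two}). Taking
$\sigma=x_0/2$ and using (\ref{eq:atten}) gives (\ref{eq:linear}).
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are constants $c>0$ and $h_0>0$, depending only on $\mu$, $d$, $r$,
$\beta$ and $\eta$, such that every platoon satisfying A1--A3 and $h\le h_0$
has
\begin{equation}\label{eq:main}
 \gamma_N\ge\exp(cN\varrho).
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\Gamma<\infty$. Put $\sigma=\varrho/2$ and
\[
 \Phi(x)=\ln\frac{\det(Z(x)+L)}{\det L},\qquad
 B=\Phi(\sigma)+\beta N\sigma .
\]
By Lemma~\ref{lem:lap}\,c), $\Phi$ is nonnegative and nondecreasing. Let
$x=u\sigma$ with $0<u\le1/2$. We shall bound $\Gamma+\psi(x)$ from below by a
multiple of $Bu$, and $\psi(x)$ from above by a smaller multiple plus a
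quadratic term.

\emph{Step 1: lower bound.} For $0\le t\le x_0$, Lemma~\ref{lem:lap}\,c) and
A3 give
\begin{align*}
 \chi(t)&\ge(1-\beta t)^N\det(Z(t)+L),\\
 \det L(t)&\le(1+\beta t)^N\det L .
\end{align*}
Since $\beta t\le1/2$, it follows that $\Psi(t)\ge\Phi(t)-3\beta Nt$. By
(\ref{eq:prod}), $\psi\ge p(\Phi(\sigma)-6\beta N\sigma)$ on
$[\sigma,2\sigma]$. Write $U=(\Gamma+\psi(x))/u$. Then (\ref{eq:two}) gives
$\Phi(\sigma)-6\beta N\sigma\le5U/p$, and (\ref{eq:linear}) gives
$N\sigma\le U/c_1$. Adding $7\beta$ times the second inequality to the first,
we obtain
\begin{equation}\label{eq:step1}
 \Gamma+\psi(x)\ge c_2Bu,\qquad
 c_2=\Big(\frac5p+\frac{7\beta}{c_1}\Big)^{-1}\le\frac15 .
\end{equation}

\emph{Step 2: the characteristic function.} The function
$F(s)=\ln(\chi(s)/\chi(0))$, with $F(0)=0$, is analytic for $|s|<\varrho$ and
real for real $s$. For $|s|\le\sigma$ we have $|z_i(s)|\le z_i(\sigma)$ and
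$|H_{ij}(s)|\le1+\beta\sigma$. Lemma~\ref{lem:lap}\,c) therefore gives
\[
 |\chi(s)|\le(1+\beta\sigma)^N\det(Z(\sigma)+L),
\]
so $\re F\le B$ in this disk. By Carath\'eodory's inequality, the $k$th Taylor
coefficient of $F$ has modulus at most $2B\sigma^{-k}$. Summing over $k\ge2$,
\begin{equation}\label{eq:step2}
 F(x)\le F'(0)x+4Bu^2 .
\end{equation}

\emph{Step 3: the Laplacian determinant.} Let $F_0(x)=\ln(\det L(x)/\det L)$.
By the matrix-tree theorem,
\[
 F_0(x)=\ln\sum_\tau\pi_\tau\prod_{(i,j)\in\tau}H_{ij}(x).
\]
Here $\tau$ runs over spanning trees, each with $N$ links, and
$\pi_\tau=\prod_{(i,j)\in\tau}w_{ij}/\det L$ is a probability distribution.
For $|s|\le x_0$ we have $|\ln H_{ij}(s)|\le\ln2<1$. Cauchy's estimates thus
give $\ln H_{ij}(x)\ge H_{ij}'(0)x-2(x/x_0)^2$. By Jensen's inequality,
\begin{equation}\label{eq:step3}
 F_0(x)\ge F_0'(0)x-2N(x/x_0)^2\ge F_0'(0)x-2Bu^2 .
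\end{equation}
The last step uses $N\sigma^2/x_0^2\le N\sigma/(2x_0)=\beta N\sigma\le B$.

\emph{Step 4: conclusion.} We have $\Psi=F-F_0$. Both $\Psi$ and $\psi$ vanish
at zero, so (\ref{eq:prod}) implies $\Psi'(0)\le\psi'(0)/p=Nh/p$. Together
with (\ref{eq:step2}) and (\ref{eq:step3}), this gives
\[
 \psi(x)\le\Psi(x)\le\frac{h}{p\beta}Bu+6Bu^2 .
\]
Set $h_0=p\beta c_2/2$. Then (\ref{eq:step1}) yields
$\Gamma\ge B(c_2u/2-6u^2)$. The choice $u=c_2/24$ gives
$\Gamma\ge c_2^2B/96$. Since $B\ge\beta N\varrho/2$, the theorem holds with
$c=\beta c_2^2/192$.
\end{proof}

Theorem~\ref{thm:disk} and (\ref{eq:margin}) turn this into the two bounds
announced in the introduction.

\begin{corollary}\label{cor:main}
Assume A1--A3 and $\kappa=0$, and let the stability margin be at least
$\alpha$ in the second bound. Then
\[
 \ln\gamma_N\ge\frac{cN\sqrt\lambda}{4\beta\sqrt d},\qquad
 \ln\gamma_N\ge cN\min\{\alpha,x_0\}.
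\]
\end{corollary}

In this class, harmonic stability therefore forces both the Fiedler eigenvalue
and the stability margin to tend to zero. Polynomial growth of $\gamma_N$
forces $\lambda=O(N^{-2}\ln^2N)$ and a margin $O(N^{-1}\ln N)$. If $\kappa>0$
and $h\le h_0$, a uniform bound on $\lambda$ still gives harmonic instability,
by Theorems~\ref{thm:disk} and~\ref{thm:main}.

A few small eigenvalues are not enough to avoid the growth.

\begin{theorem}\label{thm:mean}
Assume A1--A3 and $\kappa=0$, and let
$\Lambda=\frac1N\sum_{k=1}^N|\lambda_k|^{-1/2}$. There are $c_3,c_4>0$,
depending only on $d$, $r$, $\beta$ and $\eta$, such that
\[
 \ln\gamma_N\ge c_3Ne^{-c_4\Lambda}.
\]
Hence the platoon is harmonically unstable if $\Lambda$ is bounded in $N$.
\end{theorem}
\begin{proof}
Let $\theta=1/(1+8d\beta^2)$. For $\xi>0$ and $1/2\le H\le3/2$,
\begin{equation}\label{eq:young}
 \xi^\theta-1\le\theta H(\xi-1)+8\theta(H-1)^2 .
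\end{equation}
Indeed, the maximum of $\xi^\theta-1-\theta H(\xi-1)$ over $\xi$ is
$m(H)=(1-\theta)H^{-\theta/(1-\theta)}-1+\theta H$. It satisfies
$m(1)=m'(1)=0$ and $m''\le16\theta$ on $[1/2,3/2]$, because $\theta\le1/2$.

Fix $0<x\le x_0$, and let $y_i>0$ solve (\ref{eq:model}) at $s=x$ with
$y_0=1$. Then $\sum_jw_{ij}H_{ij}(x)(y_j/y_i-1)=x^{\eta_i}\le x^2$. By
(\ref{eq:young}) and A3,
\[
 \sum_jw_{ij}\big((y_j/y_i)^\theta-1\big)
 \le\theta x^2+8\theta d\beta^2x^2=x^2 .
\]
So the vector $v_i=y_i^\theta$ satisfies $(L+x^2I)v\ge b(0)$, and therefore
$v\ge(L+x^2I)^{-1}b(0)$. The last entry on the right is $T_N(x)$ for the
platoon with the same weights, $H_{ij}=1$ and $z_i=s^2$. By
Theorem~\ref{thm:prod} it is at least $\det L/\det(L+x^2I)$. Hence
\[
 \psi(x)\le\frac1\theta\sum_{k=1}^N\ln\Big(1+\frac{x^2}{|\lambda_k|}\Big).
\]

Insert this in (\ref{eq:linear}), divide by $x^2$, and integrate from $a$ to
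$x_0/2$, where $0<a<x_0/2$. Since
$\int_0^\infty x^{-2}\ln(1+x^2/\ell)\,dx=\pi/\sqrt\ell$, we get
\[
 \frac{\Gamma}{a}+\frac{\pi N\Lambda}{\theta}\ge c_1N\ln\frac{x_0}{2a}.
\]
Put $c_4=\pi/(\theta c_1)$ and $a=(x_0/2)e^{-1-c_4\Lambda}$. Then
$\Gamma\ge c_1Na$, which is the claim with $c_3=c_1x_0/(2e)$.
\end{proof}

\section{Special cases and examples}

\subsection{Nearest-neighbor platoons}
Lemma~\ref{lem:lap}\,d) and Corollary~\ref{cor:main} show that asymmetry in
position alone is enough.

\begin{corollary}
Let a nearest-neighbor platoon satisfy A1--A3 with $\kappa=0$ and
$w_{i,i+1}\le\epsilon\,w_{i,i-1}$ for all $i$, where $0<\epsilon<1$. Then
\[
 \ln\gamma_N\ge\frac{c\sqrt\mu}{4\beta\sqrt d}\,(1-\sqrt\epsilon)\,N .
\]
\end{corollary}

The vehicles may be heterogeneous, and the velocity couplings may have any
asymmetry and either sign, within A3.

Theorem~\ref{thm:mean} also covers platoons without a uniform gap. Let
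$w_{i,i-1}=1$ and $w_{i,i+1}=\epsilon_i$. Take $\epsilon_i=1$ for
$m=\lfloor\sqrt N\rfloor$ consecutive indices and $\epsilon_i=1/2$ for the
others. The eigenvalues are real, and by \cite[Thm.~1]{Herman2017},
\[
 (L^{-1})_{ii}=1+\epsilon_{i-1}+\epsilon_{i-1}\epsilon_{i-2}+\dots
 +\epsilon_{i-1}\cdots\epsilon_1 .
\]
Some diagonal entry of the nonnegative matrix $L^{-1}$ is at least $m$, so
$\lambda\le1/m\to0$. But $\tr L^{-1}=O(N+m^2)$, so
$\Lambda\le(\tr L^{-1}/N)^{1/2}$ is bounded. The platoon is harmonically
unstable for all link dynamics that satisfy A3 with $\kappa=0$.

\subsection{A design that attains the bounds}
Consider a PD controller to the front and a P controller to the rear,
\begin{equation}\label{eq:pd}
 s^2y_i=(1+2s)(y_{i-1}-y_i)+\epsilon\,(y_{i+1}-y_i),
\end{equation}
with the last term omitted for $i=N$. It satisfies A1--A3 with $\mu=r=1$,
$d=\beta=\eta=2$ and $\kappa=0$ when $0<\epsilon\le1$. We analyze it with a
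geometrically weighted energy, as in \cite{HermanKnorn2017}, to which we add a
cross term.

\begin{theorem}\label{thm:sharp}
Let $0\le\delta\le1/2$ and $\epsilon=(1-\delta)^2$. The platoon (\ref{eq:pd})
is asymptotically stable with margin at least $\delta/8$. Moreover,
$\lambda\ge\delta^2$ and $\gamma_N\le\sqrt2\cdot4^{N\delta}$.
\end{theorem}
\begin{proof}
The bound on $\lambda$ is Lemma~\ref{lem:lap}\,d). Let $v_i=\dot y_i$,
$\Delta_i=y_{i-1}-y_i$ and $\Delta_{N+1}=0$. Then $\dot\Delta_i=v_{i-1}-v_i$
and $\dot v_i=\Delta_i+2(v_{i-1}-v_i)-\epsilon\Delta_{i+1}$. Define
\[
 S_i=(v_i-\Delta_i)^2+2\Delta_i^2,\quad
 V_i=v_{i-1}^2+2v_{i-1}\Delta_i-\Delta_i^2 .
\]
Expanding both sides verifies the identity
\begin{align*}
 \dot S_i={}&V_i-\epsilon V_{i+1}-(1-\epsilon)(v_i^2+\Delta_i^2)\\
 &-(v_{i-1}-v_i)^2-\epsilon(\Delta_i-\Delta_{i+1})^2 .
\end{align*}
We have $V_1\le2v_0^2$, $V_{N+1}=v_N^2$ and $S_i\le4(v_i^2+\Delta_i^2)$. So the
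positive definite form $S=\sum_{i=1}^N\epsilon^{i-1}S_i$ satisfies
\begin{align*}
 \dot S\le{}&2v_0^2-\epsilon^Nv_N^2-\tfrac14(1-\epsilon)S\\
 &-\sum_{i=1}^N\epsilon^{i-1}
 \big[(v_{i-1}-v_i)^2+\epsilon(\Delta_i-\Delta_{i+1})^2\big].
\end{align*}
For $v_0=0$ the last sum is positive definite in the state. This gives
asymptotic stability, and the term in $S$ gives a margin of at least
$(1-\epsilon)/8\ge\delta/8$. Integrating from the zero state gives
$\epsilon^N\|v_N\|_2^2\le2\|v_0\|_2^2$. The transfer function from $v_0$ to
$v_N$ is $T_N$, so $\gamma_N\le\sqrt2(1-\delta)^{-N}\le\sqrt2\cdot4^{N\delta}$.
\end{proof}

Combining this with Corollary~\ref{cor:main} determines the best trade-off up
to a constant factor in the exponent.

\begin{corollary}
Fix the constants in A1--A3 with $\mu\le1$, $d\ge2$, $\beta\ge2$ and
$\kappa=0$, and let $1/N\le\delta\le1/2$. The infimum of $\ln\gamma_N$ over the
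stable platoons with $\lambda\ge\delta^2$ lies between
$cN\delta/(8\beta\sqrt d)$ and $2N\delta$. The same holds for the infimum over
the platoons with stability margin at least $\delta/8$.
\end{corollary}

The case $\delta=0$ shows that the power $1/2$ in Theorem~\ref{thm:mean} cannot
be lowered. There $\gamma_N\le\sqrt2$ and
$\lambda_k=4\sin^2\big((2k-1)\pi/(4N+2)\big)\ge(2k/(3N))^2$. So the mean of
$\lambda_k^{-\nu}$ is bounded for every $0<\nu<1/2$.

\subsection{Negative position gains}
The sign condition in A1 cannot be dropped. The following platoon is an
instance of serial consensus \cite{Hansson2023}. Let
$s^2y_1=(2+3s)(y_0-y_1)$ and, for $i\ge2$,
\[
 s^2y_i=(4+3s)(y_{i-1}-y_i)-2(y_{i-2}-y_i).
\]
All eigenvalues of $L$ equal $2$, and the closed-loop poles are $-1$ and $-2$.
Substitution shows that $T_N=2(1+s/2)^{-N}-(1+s)^{-N}$, so $\gamma_N\le3$. Of
our assumptions, only $w_{ij}\ge0$ fails.

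\subsection{The single-vehicle test}
Theorem~3 of \cite{Herman2015} also applies to loops with one integrator and a
large headway, which Theorem~\ref{thm:main} does not cover. We now find how
far that test extends. Let $M(s)$ be any nonzero real rational function, and
consider
\begin{equation}\label{eq:ident}
 y_i=M(s)\sum_{j\ne i}w_{ij}(y_j-y_i).
\end{equation}

\begin{theorem}\label{thm:test}
Let the weights in (\ref{eq:ident}) satisfy A1 and A2, with
$\lambda\ge\lambda_{\min}>0$ for all $N$. Suppose that
$T_{\min}=\lambda_{\min}M/(1+\lambda_{\min}M)$ has
$|T_{\min}(\jmath\omega_0)|>1$ for some $\omega_0$.
\begin{enumerate}
\item[a)] If $r=1$, the platoon is harmonically unstable, whatever the rear
links.
\item[b)] If $r=2$, the platoon can be stable with $\gamma_N$ bounded in $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
a) Theorem~\ref{thm:prod} with $H_{ij}=1$ and $z_i=s^2$ gives
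\[
 e_N^T(L+\zeta I)^{-1}L\one=\prod_{k=1}^N\frac{\lambda_k}{\lambda_k+\zeta}
\]
for small $\zeta>0$, hence as an identity of rational functions. For
$\zeta=1/M(\jmath\omega_0)$ the left side is $T_N(\jmath\omega_0)$. The
hypothesis says that $\nu=-|\zeta|^2-2\lambda_{\min}\re\zeta>0$. In particular
$\re\zeta<0$. Since $\re\lambda_k\ge\lambda_{\min}$,
\[
 |\lambda_k+\zeta|\,|\bar\lambda_k+\zeta|
 \le|\lambda_k|^2+|\zeta|^2+2\re\lambda_k\re\zeta\le|\lambda_k|^2-\nu .
\]
The spectrum is closed under conjugation, and $|\lambda_k|\le2d$. Therefore
$\gamma_N^2\ge\prod_k(1-\nu/|\lambda_k|^2)^{-1}\ge\exp(N\nu/(4d^2))$.

b) Take $w_{10}=2$ and $w_{i,i-1}=w_{i,i-2}=1$ for $i\ge2$, with no other
links. All eigenvalues of $L$ equal $\lambda_{\min}=2$. Let $f=1+2s+2s^2$ and
$1/M=(f-1)(f+2)$, so that $M$ has one integrator. The closed-loop poles are
the zeros of $f(f+1)$, which are stable. On the imaginary axis,
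\[
 |f|^2=1+4\omega^4\ge1,\quad |f+1|^2=4(1-\omega^2+\omega^4)\ge3 .
\]
Hence $T_{\min}=2/(f(f+1))$ exceeds one in modulus for small $\omega>0$.
Solving $f(f+1)y_i=y_{i-1}+y_{i-2}$ with $f(f+1)y_1=2y_0$ gives
\[
 T_N=\frac{(f+2)f^{-N}+(f-1)(-f-1)^{-N}}{2f+1}.
\]
On the imaginary axis, $|T_N|\le(|f+2|+|f-1|)/|2f+1|$. The right side does not
depend on $N$. It is bounded, because $2f+1=3+4s+4s^2$ has no imaginary zero.
\end{proof}

\section{Conclusion}
We considered heterogeneous platoons with positive position gains, a limited
look-ahead range and uniform bounds on the links. With two or more
integrators, a Fiedler eigenvalue of order $\delta^2$, or a stability margin
of order $\delta$, costs an amplification of at least $\exp(c'N\delta)$ for
small $\delta$, with $c'>0$ independent of $N$ and $\delta$. For
$\delta\ge1/N$ a PD design pays no more, up to the constant in the exponent.
The argument uses positivity of the position gains in place of a factorization,
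and a negative gain can remove the growth.

We have not optimized the constants, and those of Theorem~\ref{thm:main}
deteriorate quickly with $r$. Links without position feedback remain open. So
does a replacement for the single-vehicle test when the headway is large and
$r\ge2$.

\appendices
\section{Proof of Theorem \ref{thm:disk}}
By Lemma~\ref{lem:lap}\,b), the vector $u=(L-\tfrac\lambda2I)^{-1}\one$ is
positive, and $Lu\ge\tfrac\lambda2u$. Put $u_0=0$ and
$\xi_{ij}=\sqrt{u_j/u_i}$. Then
\begin{equation}\label{eq:super}
 \sum_jw_{ij}(1-\xi_{ij}^2)\ge\frac\lambda2\qquad\text{for all }i.
\end{equation}
For complex $H$ and real $\xi$ we have the identity
\begin{equation}\label{eq:square}
 2(\re H-|H|\xi)=1-\xi^2-|H-1|^2+(|H|-\xi)^2 .
\end{equation}

Let $|s|$ be smaller than the minimum in the theorem. Since $\lambda\le d$, we
have $|s|<x_0$. Consider $P^{-1}(Z(s)+L(s))P$ with $P=\diag(\sqrt{u_i})$. In
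row $i$, the real part of the diagonal entry minus the sum of the moduli of
the other entries equals
\[
 \re z_i(s)+\sum_jw_{ij}\big(\re H_{ij}(s)-|H_{ij}(s)|\,\xi_{ij}\big).
\]
By (\ref{eq:super}), (\ref{eq:square}) and A3, this is at least
\[
 \frac\lambda4-\Big(1+\frac{d\beta^2}{2}\Big)|s|^2-\kappa|s|
 \ge\frac\lambda4-\frac{3\lambda}{32}-\frac\lambda8>0 .
\]
The matrix is strictly diagonally dominant, so $\chi(s)\ne0$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:prod}}
Fix $x\in[0,x_0]$ and $t\in[0,1]$. Write $a_{ik}=w_{ik}H_{ik}(x)$,
$z_i=z_i(x)$ and $A_t=L(x)+tZ(x)$. For a vector $v=(v_0,\dots,v_N)$ and
$1\le i\le N$, define
\[
 (\mathcal Av)_i=tz_iv_i+\sum_{k\ne i}a_{ik}(v_i-v_k).
\]
We need two properties of this operator.

\begin{lemma}\label{lem:min}
Let $q=\mu/(5d)$.
\begin{enumerate}
\item[a)] Let $J\subset\{1,\dots,N\}$. Suppose that $\mathcal Av\ge0$ on $J$,
and that $v_k\ge0$ for each $k\notin J$ with $a_{ik}>0$ for some $i\in J$. Then
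$v\ge0$ on $J$.
\item[b)] If $v\ge0$ and $(\mathcal Av)_i\ge0$, then $v_i\ge qv_{i-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a), the principal submatrix of $A_t$ on $J$ maps the restriction of $v$ to a
nonnegative vector, and its inverse is nonnegative by
Lemma~\ref{lem:lap}\,a). In b), we have $(A_t)_{ii}v_i\ge a_{i,i-1}v_{i-1}$,
where $a_{i,i-1}\ge\mu/2$ and $(A_t)_{ii}\le3d/2+1\le5d/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:prod}}]
Let $y$ solve $\mathcal Ay=0$ with $y_0=1$. By Lemma~\ref{lem:min}, $y\ge0$
and then $y_i\ge q^i>0$. At $t=0$ we have $y=\one$, and at $t=1$ we have
$y_N=T_N(x)$. Let $G=A_t^{-1}$. Differentiating $A_ty=b(x)$ and $\det A_t$
with respect to $t$ and integrating over $[0,1]$ gives
\begin{align*}
 \psi(x)&=\int_0^1\sum_{j=1}^Nz_j\,\frac{G_{Nj}\,y_j}{y_N}\,dt,\\
 \Psi(x)&=\int_0^1\sum_{j=1}^Nz_j\,G_{jj}\,dt .
\end{align*}
So (\ref{eq:prod}) follows once we show, for each $j$ and $t$, that
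\begin{equation}\label{eq:green}
 p\,G_{jj}\le\frac{G_{Nj}\,y_j}{y_N}\le G_{jj}.
\end{equation}

Put $g_i=G_{ij}$ and $g_0=0$. Then $g\ge0$ and $\mathcal Ag=e_j$. The vector
$(g_j/y_j)y-g$ vanishes at $j$, is nonnegative at $0$, and is annihilated by
$\mathcal A$ on $J=\{1,\dots,N\}\setminus\{j\}$. By Lemma~\ref{lem:min}\,a) it
is nonnegative at $N$. This is the upper bound in (\ref{eq:green}).

For the lower bound, Lemma~\ref{lem:min}\,b) gives $y_k\le q^{1-r}y_j$ for
$\max\{0,j+1-r\}\le k\le j$. By A2, these are the only indices outside
$J=\{j+1,\dots,N\}$ to which $J$ can be linked. Since $\mathcal A\one\ge0$,
Lemma~\ref{lem:min}\,a) applies to $q^{1-r}y_j\one-y$. Hence
\[
 y_k\le q^{1-r}y_j\qquad\text{for all }k\ge j .
\]
Lemma~\ref{lem:min}\,b) also gives $g_k\ge q^{r-1}g_j$ for
$j\le k\le\min\{j+r-1,N\}$. As $p=q^{2(r-1)}$, the vector $g-p(g_j/y_j)y$ is
nonnegative at these indices. If $N\le j+r-1$, we are done. Otherwise, apply
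Lemma~\ref{lem:min}\,a) to this vector on $J=\{j+r,\dots,N\}$, whose outside
links end in $\{j,\dots,j+r-1\}$. The vector is then nonnegative at $N$, which
proves (\ref{eq:green}).

Finally, let $t=1$, $\zeta=1+x^\eta/(2d)$ and $v_i=\zeta^{-i/r}$. By A2,
$v_k\le\zeta v_i$ whenever $a_{ik}>0$. Since $z_i\ge x^\eta$,
\[
 (\mathcal Av)_i\ge\big(x^\eta-\tfrac32d(\zeta-1)\big)v_i\ge0 .
\]
As $v_0=y_0$, Lemma~\ref{lem:min}\,a) gives $y_N\le v_N$. Therefore
$\psi(x)\ge(N/r)\ln\zeta\ge Nx^\eta/(4dr)$, which is (\ref{eq:atten}).
\end{proof}

\begin{thebibliography}{18}

\bibitem{Seiler2004}
P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance propagation in vehicle
strings,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~10, 2004.

\bibitem{Middleton2010}
R.~H. Middleton and J.~H. Braslavsky, ``String instability in classes of linear
time invariant formation control with limited communication range,''
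\emph{IEEE Trans. Autom. Control}, vol.~55, no.~7, pp.~1519--1530, 2010.

\bibitem{Farnam2018}
A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for
string stability,'' arXiv:1804.04858, 2018.

\bibitem{Pates2024}
R.~Pates, ``Exploiting heterogeneity in the decentralised control of
platoons,'' arXiv:2406.07271, 2024.

\bibitem{Barooah2009}
P.~Barooah, P.~G. Mehta, and J.~P. Hespanha, ``Mistuning-based control design
to improve closed-loop stability margin of vehicular platoons,'' \emph{IEEE
Trans. Autom. Control}, vol.~54, no.~9, 2009.

\bibitem{Hao2012}
H.~Hao and P.~Barooah, ``On achieving size-independent stability margin of
vehicular lattice formations with distributed control,'' arXiv:1108.1844, 2011.

\bibitem{Tangerman2012}
F.~M. Tangerman, J.~J.~P. Veerman, and B.~D. Sto\v{s}i\'c, ``Asymmetric
decentralized flocks,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~11,
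2012.

\bibitem{Herman2015}
I.~Herman, D.~Martinec, Z.~Hur\'ak, and M.~\v{S}ebek, ``Nonzero bound on
Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular
platoon,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~8, pp.~2248--2253,
2015. arXiv:1409.4605.

\bibitem{Herman2017}
I.~Herman, D.~Martinec, Z.~Hur\'ak, and M.~\v{S}ebek, ``Scaling in
bidirectional platoons with dynamic controllers and proportional asymmetry,''
\emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, 2017. arXiv:1410.3943.

\bibitem{Hao2010}
H.~Hao and P.~Barooah, ``Control of large 1D networks of double integrator
agents: role of heterogeneity and asymmetry on stability margin,''
arXiv:1011.0791, 2010.

\bibitem{Martinec2016}
D.~Martinec, I.~Herman, and M.~\v{S}ebek, ``On the necessity of symmetric
positional coupling for string stability,'' arXiv:1603.06970, 2016.

\bibitem{HermanKnorn2017}
I.~Herman, S.~Knorn, and A.~Ahl\'en, ``Disturbance scaling in bidirectional
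vehicle platoons with different asymmetry in position and velocity coupling,''
\emph{Automatica}, vol.~82, 2017. arXiv:1604.00868.

\bibitem{Hansson2023}
J.~Hansson and E.~Tegling, ``A closed-loop design for scalable high-order
consensus,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.

\bibitem{Berman1994}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical
Sciences}. SIAM, 1994.

\bibitem{Chaiken1982}
S.~Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,''
\emph{SIAM J. Algebraic Discrete Methods}, vol.~3, no.~3, 1982.

\bibitem{Brown1987}
M.~Brown and Y.-S. Shao, ``Identifying coefficients in the spectral
representation for first passage time distributions,'' \emph{Probab. Eng.
Inform. Sci.}, vol.~1, 1987.

\bibitem{Fill2009}
J.~A. Fill, ``On hitting times and fastest strong stationary times for
skip-free and more general chains,'' \emph{J. Theoret. Probab.}, vol.~22, 2009.
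arXiv:0708.4258.

\bibitem{Ransford1995}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University
Press, 1995.

\end{thebibliography}

\end{document}
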